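# Gelfand widths of $\ell_q$-hulls in $L^p$ for $0<q\le 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric entropy of the $\ell_q$-hull of $M$ functions in $L^p$ typically grows like $\log M$. We ask whether equally few linear measurements suffice to recover the members of every such hull, and show that this happens only for $p=2$. Up to a logarithmic factor, the worst-case Gelfand width of order $n$ is $\min\{1,M^{|1/p-1/2|}n^{1/2-1/q}\}$. For redundant dictionaries on $N$ points and $1<p<\infty$, the precise order is found, including the logarithm. In a general normed space, the number of measurements is governed by the Banach–Mazur distance to Euclidean space.

---

Soft sparsity makes a function cheap to describe, and in compressed sensing it also makes a vector cheap to measure. This paper compares the two costs when no relation among the members of the dictionary is assumed. A *dictionary* $F=\{f_1,\dots,f_M\}$ is a finite subset of the unit ball of a real normed space $X$. For $0<q\le1$, its $\ell_q$-hull is

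$$\mathcal F_q=\mathcal F_q(F)=\Big\{f_\theta=\sum_{j=1}^M\theta_jf_j:\ \|\theta\|_q\le1\Big\}.$$

The Gelfand width of order $n$ is

$$d^n(\mathcal F_q,X)=\inf_A\ \sup\{\|x\|:\ x\in\mathcal F_q,\ Ax=0\},$$

where $A:X\to\mathbb R^n$ runs over the bounded linear maps. Within a factor $2^{1/q}$, this is the least worst-case error of recovering $x\in\mathcal F_q$ from $n$ linear measurements with an arbitrary decoder [10, Proposition 1.2].

Gao, Ing and Yang [11] determined the worst-case metric entropy of $\mathcal F_q$ in $L^p$ (see also [18]). With $r=\min(2,p)$ and $\log M\le n\le M$, a description by $n$ bits has accuracy of order $(\log(eM/n)/n)^{1/q-1/r}$. Thus no dictionary is worse than the coordinate basis of $\ell_r^M$. For that basis the Gelfand widths have the same order as the entropy numbers [10]. It is therefore natural to ask whether *the coordinate basis is also the worst dictionary for linear measurements*.

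In Hilbert space the answer is yes, by methods developed in [2,4,5]. Outside Hilbert space, the closest work we know concerns linear dimension reduction. Charikar and Sahai [7] and Lee, Mendel and Naor [14] found finite sets that every linear map of low rank distorts, and Johnson and Naor [12] studied this obstruction in general spaces. Our basic example is the one in [14]. Those papers concern distortion on finite sets, and do not give the decay of widths in $n$ or their dependence on $q$.

Section 1 shows that the answer is no for every $p\ne2$ and identifies the exact powers of $M$ and $n$. Section 2 gives the precise order for redundant dictionaries, which requires a richer example and, for $p<2$, non-Gaussian measurements. Section 3 treats arbitrary normed spaces and draws a consequence for stable sparse recovery. Together, the results show that while the entropy bound depends on the type of the space, the widths depend on its distance from Hilbert space.

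## 1. Gelfand widths of $\ell_q$-hulls under the $L^p$ norm

We use the notation

$$r=\min(2,p),\quad \alpha=\frac1q-\frac12,\quad \beta=\Big|\frac1p-\frac12\Big|,\quad \gamma=\frac1q-\frac1r,\quad L=\log\frac{eM}{n}.$$

Euclidean norms are written $|\cdot|$. Let $\sigma_s(\theta)$ be the $\ell_1$-norm of $\theta$ after its $s$ largest entries in modulus are removed, so that $\sigma_s(\theta)\le s^{1-1/q}\|\theta\|_q$. The gauge $[x]_F=\min\{\|\theta\|_q:f_\theta=x\}$ satisfies $[x+y]_F^q\le[x]_F^q+[y]_F^q$.

**Theorem 1.** *Let $1\le p<\infty$, $0<q\le1$ and $1\le n\le M/8$. Then*

$$c_q\min\{1,M^\beta n^{-\alpha}\}\le\sup_F d^n(\mathcal F_q,L^p[0,1])\le C_q\min\{1,M^\beta n^{-\alpha}L^\alpha\},$$

*where the supremum is over dictionaries with at most $M$ members. The upper bound holds for every underlying measure. A single dictionary gives the lower bound for all $n$ and $q$.*

**Remarks.** 1. A fixed small accuracy can require $cM^{\beta/\alpha}$ measurements. For convex hulls in $L^4$ this is $c\sqrt M$, although $O(\log M)$ bits suffice.

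2. It matters that only the function can be measured. By [10], $n$ measurements of the *coefficients* determine $f_\theta$ to within $C_q(L/n)^{1/q-1}$ in any normed space. The Gelfand numbers of operators studied in [5] correspond to measuring coefficients.

We need two ancillary lemmas. The first combines the restricted isometry property for dictionaries [4] with Maurey's sampling argument, as used in [2,11].

**Lemma 1.** *Let $F$ be a dictionary in a Hilbert space and $1\le s\le M$. There is a linear map $A$ of rank at most $Cs\log(eM/s)$ such that $Af_\theta=0$ implies $|f_\theta|\le4s^{-1/2}\sigma_s(\theta)$.*

**Proof.** By Gaussian concentration and a net argument [1], some $A$ of this rank satisfies $|x|/2\le|Ax|\le2|x|$ on every subspace spanned by at most $2s$ members of $F$.

Given $x=f_\theta$ and an index set $J$, put $\rho=\sum_{j\notin J}|\theta_j|$. Let $U_1,\dots,U_s$ be independent and equal to $\rho\,\mathrm{sgn}(\theta_j)f_j$ with probability $|\theta_j|/\rho$ for $j\notin J$. If $\rho=0$, take $U_i=0$. Then

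$$\hat x=\sum_{j\in J}\theta_jf_j+\frac1s\sum_{i=1}^sU_i \tag{1}$$

has mean $x$. Let $J$ index the $s$ largest coefficients. If $Ax=0$, then

$$|x|\le\mathbb E|\hat x|\le2\,\mathbb E|A(\hat x-x)|\le 2\big(s^{-1}\mathbb E|AU_1|^2\big)^{1/2}\le4\rho/\sqrt s.\qquad\square$$

**Lemma 2.** *If $A$ has rank at most $n$, then for every $\theta$ there is $\theta'$ with $Af_{\theta'}=Af_\theta$, $\|\theta'\|_1\le\|\theta\|_1$ and $\|\theta'\|_q\le n^{1/q-1}\|\theta\|_1$.*

**Proof.** Minimizing $\|\theta'\|_1$ subject to $Af_{\theta'}=Af_\theta$ is a linear program. A basic optimal solution has at most $n$ nonzero entries, and Hölder's inequality applies. $\square$

**Proof of Theorem 1.** For any $\eta>0$ and $1\le n\le M$, a sufficiently small $c=c(\eta)$ ensures that

$$s=\lfloor cn/L\rfloor\quad\text{satisfies}\quad s=0\ \text{ or }\ s\log(9eM/s)\le\eta n. \tag{2}$$

Suppose the span of $F$ carries a Euclidean norm with $|x|\le\|x\|\le D|x|$. Lemma 1 and the Hahn–Banach theorem give

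$$d^n(\mathcal F_q,X)\le C_q\min\{1,D(L/n)^\alpha\}. \tag{3}$$

When $s=0$, this follows simply because $\mathcal F_q$ lies in the unit ball. By Lewis's theorem [15] (John's theorem if $p=1$), a subspace of $L^p$ of dimension at most $M$ admits $D\le M^\beta$. This proves the upper bound.

For the lower bound, let $N$ be a power of two, and index the coordinate basis $(e_i)$ of $\mathbb R^N$ by the field $\mathbb F$ with $N$ elements. Let $w_j(i)=(-1)^{\mathrm{Tr}(ij)}$ be the Walsh functions. The vectors $v_j=N^{-1/2}w_j$ form a second orthonormal basis. Define

$$\|x\|=\begin{cases}\|x\|_p,&p\le2,\\ N^{\beta}\big(\sum_j|\langle x,v_j\rangle|^p\big)^{1/p},&p>2.\end{cases}$$

This space is isometric to $\ell_p^N$, and hence to a subspace of $L^p[0,1]$. In both cases

$$\|e_i\|=1,\qquad\|v_j\|=N^\beta,\qquad\|x\|\ge N^\beta|\langle x,v_j\rangle|. \tag{4}$$

For $p\le2$, the last inequality is Hölder's. Let $F_0$ consist of the $2N$ vectors $e_i$ and $N^{-\beta}v_j$.

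Take any $n\le N/2$ measurements. Their common kernel in $\mathbb R^N$ is the kernel of an orthogonal projection $P$ of rank at most $n$. Since $\sum_j|Pv_j|^2\le n$, some $j$ has $|Pv_j|^2\le n/N$, and so $\|Pv_j\|_1\le\sqrt n$. Lemma 2, applied to the coordinate basis, gives $y$ with

$$Py=Pv_j,\qquad\|y\|_1\le\sqrt n,\qquad\|y\|_q\le n^\alpha. \tag{5}$$

The vector $x=v_j-y$ lies in the kernel, and $\langle x,v_j\rangle\ge1-\sqrt{n/N}\ge1/4$. Thus $\|x\|\ge N^\beta/4$, while $[x]_{F_0}^q\le N^{\beta q}+n^{\alpha q}$. Dividing $x$ by its gauge, we obtain

$$d^n(\mathcal F_q(F_0))\ge2^{-2-1/q}\min\{1,N^\beta n^{-\alpha}\}. \tag{6}$$

Choosing $M/4<N\le M/2$ completes the proof. $\square$

## 2. The precise order for redundant dictionaries

In regression, the functions are often evaluated at $N$ design points, with $N$ much smaller than $M$. The ambient space is then isometric to $\ell_p^N$, and the logarithmic gap can be closed.

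**Theorem 2.** *Let $1<p<\infty$, $0<q\le1$ and $\kappa>0$. Suppose that $1\le n\le N/4$ and $2N^{1+\kappa}\le M\le\exp(N^{q/\max(2,p)})$. Then*

$$\sup_F d^n(\mathcal F_q,\ell_p^N)\asymp\min\Big\{1,\ N^{|1/p-1/2|}\,n^{1/2-1/q}\,(\log M)^{1/q-1/r}\Big\},$$

*where the supremum is over dictionaries with at most $M$ members and the constants depend only on $p,q,\kappa$. The upper bound, with $L$ in place of $\log M$, holds whenever $1\le n\le\min(M,N)$.*

**Remarks.** 1. The power of $N$ is unchanged when $p$ is replaced by its conjugate exponent, but the power of the logarithm is not. For $p<2$, the bound (3) loses a factor $L^\beta$.

2. We do not determine the logarithmic factor in general for $p=1$, or for $p\neq2$ when $M$ is comparable to $N$ and $n=o(N)$. In particular, the logarithmic gap in Theorem 1 remains for $p\ne2$.

### 2.1. Proof of the upper bound

For $p\ge2$, use (3) with $D=N^\beta$. Assume now that $1<p<2$. We combine the weights in the Johnson–Schechtman embedding [13] with random hashing [6]. For $x\in\mathbb R^N$, define the array $\tilde x_{il}=l^{-1/p}x_i$, where $i\le N$ and $l\le n$. Put

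$$Ax=S\tilde x,\qquad Sy=\sum_{i,l}\xi_{il}\,y_{il}\,e_{h(i,l)}\in\mathbb R^n.$$

Here the $\xi_{il}$ are Rademacher signs, the $h(i,l)$ are uniform on $\{1,\dots,n\}$, and all are independent.

*Step 1: a deviation inequality.* As in [16], consider the norm

$$K_t(y)=\min\{\|y'\|_1+\sqrt t\,|y''|:\ y=y'+y''\}.$$

If $\|\cdot\|_*$ is a norm on $\mathbb R^n$ dominated by $\|\cdot\|_1$, then

$$\mathbb P\Big(\big|\|Sy\|_*-\mathbb E\|Sy\|_*\big|>2K_t(y)\Big)\le2e^{-t}. \tag{7}$$

Indeed, replacing $y$ by $y''$ changes $\|Sy\|_*$ and its mean by at most $\|y'\|_1$ each. The variable $\|Sy''\|_*$ has bounded differences $2|y''_{il}|$. By McDiarmid's inequality, it deviates from its mean by more than $\sqrt{2t}\,|y''|$ with probability at most $2e^{-t}$.

Let $\psi(a)=\min(a^2,a^p)$ and $\Psi_x(\tau)=\sum_i\psi(|x_i|/\tau)$. Since $1<p<2$, comparison with integrals gives

$$\sum_{l<a^p}al^{-1/p}\le C\psi(a),\qquad\sum_{l\ge1}\min(a^2l^{-2/p},1)\le C\psi(a).$$

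Splitting $\tilde x$ into the entries above $\tau$ in modulus and the rest, we conclude that

$$\Psi_x(\tau)\le t\quad\Longrightarrow\quad K_t(\tilde x)\le C\tau t. \tag{8}$$

*Step 2: the norm $\nu(x)=\mathbb E\|Ax\|_1$.* For $x\ne0$, define $\tau_x$ by $\Psi_x(\tau_x)=n$. Set

$$Z=\sum_{i,l}\mathbf 1\{h(i,l)=1\}\min(\tilde x_{il}^2/\tau_x^2,1).$$

Whenever $\psi(a)\le n$, we have $\sum_{l\le n}\min(a^2l^{-2/p},1)\ge\psi(a)/2$. Hence $\mathbb EZ\ge1/2$. By independence, $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2\le3(\mathbb EZ)^2$. Hölder's inequality then gives

$$\mathbb E\sqrt Z\ge(\mathbb EZ)^{3/2}(\mathbb EZ^2)^{-1/2}\ge6^{-1/2}.$$

Applying Khintchine's inequality in each coordinate, we get $\nu(x)\ge n\tau_x/4$.

With $a_i=|x_i|/\tau_x$, we also have

$$\sum_ia_i^p\le\sum_{a_i>1}a_i^p+N^{1-p/2}\Big(\sum_{a_i\le1}a_i^2\Big)^{p/2}\le2N^{1-p/2}n^{p/2}.$$

Consequently,

$$\|x\|_p\le8N^\beta n^{-1/2}\nu(x). \tag{9}$$

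*Step 3: choice of $A$.* For $0<\eta<1$, we have $\Psi_x(\eta^{-1/p}\tau_x)\le\eta n$. Thus (8) gives $K_{\eta n}(\tilde x)\le C\eta^{1-1/p}\nu(x)$. For a small $\eta=\eta(p)$, (7) yields

$$\mathbb P\big(|\|Ax\|_1-\nu(x)|>\nu(x)/4\big)\le2e^{-\eta n}.$$

Choose $s$ as in (2), with $c$ small enough. If $s=0$, the asserted bound exceeds a positive constant and there is nothing to prove. Otherwise, in each subspace spanned by at most $3s$ members of $F$, take a $1/4$-net of the $\nu$-unit sphere with at most $9^{3s}$ points. A union bound and the usual passage from a net to the sphere show that, with probability greater than $1/2$,

$$\|Ax\|_1\ge\nu(x)/3\quad\text{on all these subspaces}. \tag{10}$$

Next put $t=\log(8M/s)$, so that $L\le t\le CL$ and $st\ge c'n$. For $f\in F$ we have $\Psi_f(t^{-1/p})\le t$, and therefore $K_t(\tilde f)\le Ct^{1-1/p}$. Moreover $\mathbb EK_t(Sy)\le K_t(y)$, because $\|Sy'\|_1\le\|y'\|_1$ and $\mathbb E|Sy''|^2=|y''|^2$. By (7), the inequality

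$$K_t(Af)\le R:=3Ct^{1-1/p} \tag{11}$$

fails with probability at most $2e^{-t}=s/(4M)$. With probability at least $3/4$, it fails for at most $s$ members of $F$. Fix an $A$ with this property and with (10).

*Step 4: the kernel.* Let $x=f_\theta$ with $\|\theta\|_q\le1$ and $Ax=0$. Let $J$ index the $s$ largest coefficients together with the members that violate (11). Form $\hat x$ as in (1). It involves at most $3s$ members of $F$, and $\rho\le s^{1-1/q}$.

By (11), $AU_i=G_i+H_i$ for independent pairs with $\|G_i\|_1\le\rho R$ and $|H_i|\le\rho R/\sqrt t$. Hence

$$\nu(x)\le\mathbb E\nu(\hat x)\le3\,\mathbb E\|A(\hat x-x)\|_1\le3\rho R\big(2+\sqrt{n/(st)}\big)\le C(L/n)^{1/q-1}L^{1-1/p}.$$

Now (9) gives $\|x\|_p\le CN^\beta n^{-\alpha}L^{1/q-1/p}$, as required. $\square$

### 2.2. Proof of the lower bound

We keep the space and the dictionary $F_0$ of Section 1, and add vectors that make the representation in (5) cheaper. The next lemma resembles the quotient property of Gaussian matrices [19], but it holds for all projections simultaneously.

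**Lemma 3.** *Let $N\ge4$ be a power of two, and let $u$ be an integer with $1\le u\le N^{q/\max(2,p)}$. There is a dictionary $F\supset F_0$ with at most $e^{C_qu}N\log N$ members and the following property. If $u\le n\le N$, if $P$ is an orthogonal projection of rank at most $n$, and if $z\in\mathbb R^N$, then some $y$ satisfies*

$$Py=Pz,\qquad\|y\|_1\le8\sqrt N\,|z|,\qquad[y]_F\le C_{p,q}\,n^\alpha u^{-\gamma}\sqrt{N/n}\,|z|.$$

**Proof.** *Step 1: blocks.* Put $b=\lfloor u^{2/q}\rfloor$. There is a set $B\subset\mathbb F$ of size $b$ such that

$$\|g\|\le C_p\,u^{1/r-1/2}|g| \tag{12}$$

whenever $g$ has at most $u$ nonzero entries, all in one set $a+dB$ with $d\ne0$. For $p\le2$, any $B$ works by Hölder's inequality.

For $p>2$, we use Bourgain's theorem [3]: among $N$ orthogonal functions bounded by one on a probability space, there are at least $N^{2/p}$ whose linear combinations have $L^p$ norm at most $C_p$ times the Euclidean norm of their coefficients. Our $\|g\|$ is the normalized $L^p$ norm of $\sum_ig_iw_i$, so this supplies $B$. The identity $w_{a+dt}(j)=w_a(j)w_t(dj)$ transfers the estimate to $a+dB$.

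Choose a multiset $\mathcal D$ of $\lceil2b^2\log N\rceil$ nonzero field elements over which every $w_j$, $j\ne0$, has average at most $1/b$. Such a small-bias set exists by Hoeffding's inequality and a union bound, because these $w_j$ have negative mean on $\mathbb F\setminus\{0\}$.

Let $m_0$ be the largest integer with $2^{m_0}\le u^{2\alpha}$. For $0\le m\le m_0$, put

$$u_m=\lceil u/(m+1)\rceil,\qquad b_m=2^mu_m\le b,$$

and fix $B_m\subset B$ of size $b_m$. An *$m$-block* is a set $T=a+dB_m$ with $a\in\mathbb F$ and $d\in\mathcal D$. A random $m$-block has $a$ and $d$ uniform and independent. It contains each index with probability $b_m/N$. For any vectors $\zeta_i$ in a Euclidean space,

$$\mathbb E\Big|\sum_{i\in T}\zeta_i-\frac{b_m}N\sum_i\zeta_i\Big|^2\le\frac{2b_m}N\sum_i|\zeta_i|^2. \tag{13}$$

To see this, expand $\zeta_i=\sum_j\hat\zeta_jw_j(i)$ and average over $a$. The left side becomes

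$$\sum_{j\ne0}|\hat\zeta_j|^2\sum_{t,t'\in B_m}\mathbb E\,w_{j(t+t')}(d).$$

The inner sum is at most $b_m+b_m^2/b\le2b_m$, and Parseval's identity gives (13).

*Step 2: the dictionary.* For each $m$ and each $u_m$-element subset of an $m$-block, take a $1/2$-net of the Euclidean unit sphere on those coordinates, with at most $5^{u_m}$ points. Divide these vectors by $C_pu^{1/r-1/2}$ and add them to $F_0$. By (12), the result $F$ is a dictionary. Since $m_0\le2\alpha\log_2u$, its size is at most

$$2N+N\lceil2b^2\log N\rceil\sum_{m\le m_0}(5e2^m)^{u_m}\le e^{C_qu}N\log N.$$

Successive approximation from a $1/2$-net has geometrically decreasing coefficients. Thus every $g$ supported on at most $u_m$ points of an $m$-block satisfies

$$[g]_F\le Cu^{1/r-1/2}|g|. \tag{14}$$

*Step 3: one approximation step.* We group the coordinates by their leverage scores $\lambda_i=|Pe_i|^2$, which sum to at most $n$. Let

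$$I_0=\{i:\lambda_i\le2n/N\},\qquad I_m=\{i:2^mn/N<\lambda_i\le2^{m+1}n/N\}\quad(1\le m\le m_0),$$

and let $I_*$ contain the remaining indices. Then $\#I_m\le2^{-m}N$ and $\#I_*\le u^{-2\alpha}N$. Write $z_I$ for the restriction of $z$ to $I$, and put $\Lambda=n^\alpha u^{-\gamma}\sqrt{N/n}$.

Since $\|z_{I_*}\|_1\le u^{-\alpha}\sqrt N|z|$ and $\gamma\le\alpha$, Lemma 2 gives $y_*$ with

$$Py_*=Pz_{I_*},\qquad\|y_*\|_1\le\|z_{I_*}\|_1,\qquad[y_*]_F\le\Lambda|z|.$$

For each $m\le m_0$, draw $s_m=\lceil64n/u_m\rceil$ random $m$-blocks $T_{m,k}$, all independently, and set

$$y_m=\frac N{b_ms_m}\sum_{k=1}^{s_m}z_{T_{m,k}\cap I_m}.$$

Then $\mathbb Ey_m=z_{I_m}$ and $\mathbb E\|y_m\|_1=\|z_{I_m}\|_1$. Applying (13) to $\zeta_i=\mathbf 1\{i\in I_m\}z_iPe_i$ gives

$$\mathbb E|P(y_m-z_{I_m})|^2\le\frac{2N}{b_ms_m}\sum_{i\in I_m}\lambda_iz_i^2\le\frac{|z_{I_m}|^2}{16}.$$

To bound the gauge of $y_m$, cut each of its $s_m$ summands into as few disjointly supported pieces as possible, each with at most $u_m$ coordinates. Let $R_m$ be the total number of pieces, and let $Q_m$ be the sum of their squared Euclidean norms. Then

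$$\mathbb ER_m\le s_m\Big(1+\frac{b_m\,\#I_m}{Nu_m}\Big)\le2s_m\le\frac{130(m+1)n}u,$$

$$\mathbb EQ_m=\frac{N|z_{I_m}|^2}{b_ms_m}\le2^{-m}\frac Nn|z|^2.$$

By (14) and two applications of Hölder's inequality,

$$\mathbb E[y_m]_F^q\le Cu^{q(1/r-1/2)}(\mathbb ER_m)^{1-q/2}(\mathbb EQ_m)^{q/2}\le C(m+1)2^{-mq/2}(\Lambda|z|)^q.$$

These bounds are summable in $m$. Hence $\bar y=y_*+\sum_my_m$ satisfies

$$\mathbb E|P(z-\bar y)|^2\le|z|^2/16,\qquad\mathbb E\|\bar y\|_1\le\sqrt N|z|,\qquad\mathbb E[\bar y]_F^q\le C(\Lambda|z|)^q.$$

By Markov's inequality, some realization is within a factor four of all three bounds. In particular, it has $|P(z-\bar y)|\le|z|/2$.

*Step 4: iteration.* Apply Step 3 to the residual $P(z-\bar y)$, and continue in this way. The residual norms decrease by at least half at each step. The sum $y$ of the successive approximants therefore satisfies $Py=Pz$, and the other two assertions follow by summing geometric series. $\square$

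We now finish the proof of Theorem 2. Replace $N$ by the largest power of two not exceeding it, so that $n\le N/2$. If $M$ is bounded in terms of $q$ and $\kappa$, then (6) suffices. Otherwise take

$$u=\min\{n,\lfloor c\log M\rfloor\},$$

with $c=c(q,\kappa)\le1/2$ small. The assumptions on $M$ ensure that Lemma 3 applies and that its dictionary has at most $M$ members.

Given $P$ of rank at most $n$, choose $j$ with $|Pv_j|^2\le n/N$. If $n\le N/256$, apply Lemma 3 to $z=Pv_j$ and put $x=v_j-y$. In this case $|\langle y,v_j\rangle|\le8\sqrt{n/N}\le1/2$. If $n>N/256$, put $x=v_j-Pv_j$, and bound $[x]_F$ by Lemma 3 with the identity projection, whose rank is $N\le256n$. In either case,

$$Px=0,\qquad\langle x,v_j\rangle\ge1/2,\qquad[x]_F\le C(N^\beta+n^\alpha u^{-\gamma}).$$

By (4), the width is at least $c\min\{1,N^\beta n^{-\alpha}u^\gamma\}$. If $u=n$, this minimum equals one. Otherwise $u\asymp\log M$. $\square$

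## 3. General normed spaces and sparse recovery

### 3.1. The role of the Banach–Mazur distance

The factor $N^\beta$ is the Banach–Mazur distance from $\ell_p^N$ to $\ell_2^N$. The same quantity appears in every normed space.

**Theorem 3.** *Let $X$ be an $N$-dimensional normed space at Banach–Mazur distance $D$ from $\ell_2^N$. Every dictionary in $X$ satisfies (3). Conversely, there is a dictionary of at most $CN$ unit vectors, with $C$ absolute, such that*

$$d^n(\mathcal F_q,X)\ge c_q\min\{1,Dn^{-\alpha}\}\qquad\text{for all }0<q\le1,\ \ 1\le n\le D^2/32.$$

**Remark.** Since $\alpha\ge1/2$, the range includes all $n\le D^{1/\alpha}/32$. For $M\ge CN$ and a fixed small accuracy, the worst-case number of measurements is therefore $D^{2q/(2-q)}$, up to constants and one factor $\log M$.

**Proof.** We use the Lindenstrauss–Pełczyński criterion [17, Chapter 2]. It states that $D$ is the least constant for which, for all finite families in $X$, the condition

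$$\sum_j\phi(h_j)^2\le\sum_i\phi(g_i)^2\quad\text{for all }\phi\in X^* \tag{15}$$

implies $\sum_j\|h_j\|^2\le D^2\sum_i\|g_i\|^2$. Choose families satisfying (15) with $\sum_j\|h_j\|^2>(D^2/2)\sum_i\|g_i\|^2$.

By [9], for positive semidefinite $k\times k$ matrices $B_i$ with sum $B$, there are weights $t_i\ge0$, at most $Ck$ of them nonzero, such that $B\preceq\sum_it_iB_i\preceq2B$. Identify $X$ with $\mathbb R^N$ and apply this to the matrices $g_ig_i^\top\oplus\|g_i\|^2$. Do the same for the $h_j$, obtaining weights $t_j'$. Replace $g_i$ by $\sqrt{t_i}\,g_i$ and $h_j$ by $\sqrt{t_j'/2}\,h_j$, discard the zero vectors, and rescale both families by a common factor. We are left with $O(N)$ vectors that satisfy (15) and

$$\sum_i\|g_i\|^2=1,\qquad\sum_j\|h_j\|^2\ge D^2/8.$$

Let $F$ consist of these vectors after normalization.

Given $A:X\to\mathbb R^n$, define $Ta=\sum_ia_iAg_i$, and let $T^+$ be the pseudoinverse of $T$. By (15), each $Ah_j$ lies in the range of $T$. Applying (15) to the coordinates of $T^+A$ gives

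$$\sum_j|T^+Ah_j|^2\le\sum_i|T^+Ag_i|^2=\operatorname{rank}T\le n.$$

So for some $h=h_j/\|h_j\|$, the vector $a=T^+Ah$ has $|a|\le\sqrt{8n}/D$. We have $Ah=\sum_ia_iAg_i$ and $\sum_i|a_i|\|g_i\|\le|a|\le1/2$. Lemma 2 supplies $y$ with $Ay=Ah$, $\|y\|\le1/2$ and $[y]_F\le\sqrt8\,n^\alpha/D$. Thus $x=h-y$ satisfies

$$Ax=0,\qquad\|x\|\ge1/2,\qquad[x]_F^q\le1+(\sqrt8\,n^\alpha/D)^q,$$

which proves the bound. $\square$

### 3.2. An implication for stable recovery of sparse functions

Call measurements $A$ and a decoder $\Delta$ *stable of order $s$ with constant $K$* if

$$\|f_\theta-\Delta(Af_\theta)\|_p\le Ks^{1/r-1}\sigma_s(\theta)\quad\text{for all }\theta\in\mathbb R^M.$$

For the coordinate basis of $\ell_p^M$, this can be achieved with $O(s\log(eM/s))$ measurements [8]. General dictionaries can need many more.

**Corollary 1.** *Let $1\le p<\infty$, $M\ge8$ and $1\le s\le M$. Put $m=\min\{M,M^{2\beta}s^{2-2/r}\}$. Every dictionary of $M$ functions in $L^p$ admits a stable pair of order $s$ with $K=8$ and at most $Cm\log(eM/m)$ measurements. For the dictionary $F_0$ used in Theorem 1, every stable pair with constant $K\ge1$ uses at least $m/(64K^2)$ measurements.*

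**Proof.** Note that $m\ge s$. If $2\lceil m\rceil>M$, measure the whole span. Otherwise, Lemma 1 with $2\lceil m\rceil$ in place of $s$, together with Lewis's theorem, gives $A$ such that

$$Af_\theta=0\quad\Longrightarrow\quad\|f_\theta\|_p\le4s^{1/r-1}\sigma_{2s}(\theta).$$

Following [8], let the decoder return $f_{\theta'}$, where $\theta'$ minimizes $\sigma_s$ among the coefficient vectors consistent with the data. Then $\sigma_{2s}(\theta-\theta')\le2\sigma_s(\theta)$, which proves the first claim.

For the second claim, we may assume that the number of measurements satisfies $n\le N/2$, since $N/2>M/8$. Take $v_j$ and $y$ from (5). The function $N^{-\beta}v_j$ is a single dictionary member, so it is recovered exactly. The function $N^{-\beta}y$ gives the same data and is therefore recovered with error at least $1/4$. Stability forces

$$1/4\le Ks^{1/r-1}N^{-\beta}\sqrt n,$$

and $N>M/4$ gives the stated bound. $\square$

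**Remark.** Exact recovery of all functions with at most $s$ terms needs only $2s$ generic measurements, in any space. For $p\ne2$, requiring stability raises the worst-case cost to a power of $M$, even when $s=1$.
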